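# Exact Gaussian Tails at High Confidence for Mean Estimation and Total Variation Under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $x$ above an absolute constant and every $n>x^2$, we construct a randomized estimator of a real mean from $n$ i.i.d. observations. Its error exceeds $\sigma x/\sqrt{n-x^2}$ on either given side with probability at most the normal tail $1-\Phi(x)$. The distribution is arbitrary, and its finite variance $\sigma^2$ is unknown. Hence, at each fixed and sufficiently high confidence level, the asymptotic minimax radius is given exactly by the Gaussian quantile. At low levels it is strictly larger. We deduce a Gaussian lower bound for the total variation distance between sufficiently separated samples with given means and covariance matrices. The absolute constant is not computed.

## I. Introduction

Nishiyama [1] proved that two probability measures on the real line, with mean difference $a\neq0$ and standard deviations $\sigma_P,\sigma_Q$, have total variation (TV) distance at least
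$$t=\frac{a^2}{(\sigma_P+\sigma_Q)^2+a^2}.$$
Equality is attained on at most three points. This identifies the distributions that are hardest to distinguish from one observation. The corresponding question for a sample is how accurately $n$ observations locate a mean when only finite variance is assumed. The central limit theorem does not answer it, because the convergence is not uniform over this class.

Let $\Phi$ be the standard normal distribution function, and let $\bar\Phi=1-\Phi$. For known variance, Catoni [2] constructed an estimator whose error exceeds $\sigma x/\sqrt{n-x^2}$ on each side with probability at most $e^{-x^2/2}$. He also recorded the Gaussian lower bound $\bar\Phi(x)$ at radius $\sigma x/\sqrt n$. Lee and Valiant [3] removed the need to know $\sigma$. At failure probability $\delta$, their radius is $(1+o(1))\sigma\sqrt{2\log(1/\delta)/n}$ as $\delta\to0$ and $\log(1/\delta)/n\to0$. Degenne and Mathieu [4] found the large deviation exponent using the Hellinger counterpart [5] of the bound in [1]. Optimal leading constants are studied further in [6], [7].

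These results concern $\log\delta$ to first order. The ratio $e^{-x^2/2}/\bar\Phi(x)$ is unbounded, and at every fixed $\delta$ the upper and lower bounds above give different coefficients of $n^{-1/2}$. Ramdas and Martinez-Taboada [8] obtain Gaussian efficiency in a different sense: their confidence sets have random size and approach the Gaussian ones for each fixed distribution.

In this work, we close the gap for every sufficiently small $\delta$. Allowing one auxiliary random variable, we replace $e^{-x^2/2}$ in Catoni's inequality by $\bar\Phi(x)$ itself, with the same radius and no knowledge of the variance. It follows that the TV distance between $n$-samples is at least $2\Phi(\sqrt{nt})-1$ once $nt$ exceeds an absolute constant. A threshold is necessary, since the three-point pair of [1] violates this bound when $nt$ is small.

## II. Main Results

### A. Preliminaries

**Definition 1.** The TV distance is $d_{\rm TV}(P,Q):=\sup_A|P(A)-Q(A)|$. The mean and standard deviation of a probability measure $P$ on $\mathbb R$ are denoted by $m_P$ and $\sigma_P$. The set of all mixtures of products $P^{\otimes n}$, where $P$ is a probability measure on $\mathbb R^d$ with mean $\mathbf m$ and covariance matrix $\Sigma$, is denoted by $\mathcal M_n[\mathbf m,\Sigma]$.

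**Definition 2.** The *minimax radius* $r_n(\delta)$ is the infimum of those $r$ for which some possibly randomized estimator $\hat m$, based on i.i.d. $X_1,\dots,X_n\sim P$, satisfies
$$\Pr(|\hat m-m_P|>r\sigma_P)\le\delta$$
for every $P$ on $\mathbb R$ with finite variance.

**Definition 3.** Let $s:=x^2$ and $\chi(y):=\max\{-1,\min\{y,1\}\}$. For $L,R>0$, put
$$\psi_{L,R}(y):=\frac12\log\frac{L+R+2y+y^2/L}{L+R-2y+y^2/R},\qquad -L\le y\le R,$$
and extend this function continuously by constants on both sides. It is nondecreasing, and $\psi_{R,L}(-y)=-\psi_{L,R}(y)$.

Let $K$ be independent of the data, with density $\frac3{8\pi}\bigl(\frac{\sin(y/4)}{y/4}\bigr)^4$. It is symmetric with finite variance, and its characteristic function vanishes outside $[-1,1]$. With $0/0:=0$, let
$$T:=s^{1/8}\,\frac{\sum_{j\le n/6}|X_{2j}-X_{2j-1}|^3}{\sum_{j\le n/6}|X_{2j}-X_{2j-1}|^2}.$$
For $1/999\le L/R\le999$, define
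$$H_{L,R}(\theta):=\sum_{i=1}^n\Bigl[\psi_{L,R}(X_i-\theta)+\frac1{6s}\chi\Bigl(\frac{2(X_i-\theta)}{L+R}\Bigr)^3\Bigr]+\frac{s(L-R)}{2(L+R)}+\chi\Bigl(\frac{2TK}{L+R}\Bigr).$$
For other $(L,R)$, the smaller parameter is first raised to $1/999$ times the larger. The estimator is
$$\hat m:=\sup\{\theta:F(\theta)>0\},\qquad F(\theta):=\inf_{L>0}\sup_{R>0}H_{L,R}(\theta).$$

The statistic $H_{L,R}(\theta)$ tests a mean below $\theta$, with scale proportional to $L$, against a mean above $\theta$, with scale proportional to $R$. Building estimators from pairwise Hellinger tests is an idea of Le Cam and Birgé [9]. The cubic term cancels the effect of skewness. The term containing $K$ removes the effect of lattice distributions.

### B. Gaussian bounds for estimation and for the TV distance

**Theorem 1.** There is an absolute constant $x_0$ such that the following hold, with $\delta:=2\bar\Phi(x)$.

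(a) Let $x>x_0$ and $n>x^2$. For every $P$ on $\mathbb R$ with finite variance, and for each choice of sign, the randomized estimator of Definition 3 satisfies
$$\Pr\Bigl(\pm(\hat m-m_P)>\frac{\sigma_P\,x}{\sqrt{n-x^2}}\Bigr)\le\bar\Phi(x).\tag{1}$$

(b) If $x>x_0$ and $n>x^2$, then
$$\frac{x}{\sqrt n}\le r_n(\delta)\le\frac{x}{\sqrt{n-x^2}}.$$
In particular, $\sqrt n\,r_n(\delta)\to\Phi^{-1}(1-\delta/2)$ for each fixed $\delta<2\bar\Phi(x_0)$.

(c) If $0<x\le1$, then $\sqrt n\,r_n(\delta)\ge\sqrt{\log(1/\delta)}>x$ for every $n$.

*Proof.* See Section III. ∎

**Remark 1.** The proof requires a large $x_0$, which we have not evaluated. We do not know whether (1) can be achieved at $x=1.96$. Proposition 1 below gives an explicit bound at every level.

We next turn to the TV distance on $\mathbb R^d$. For $\mathbf a:=\mathbf m_P-\mathbf m_Q\ne0$, let
$$t:=\sup_{\mathbf u^T\mathbf a>0}\frac{(\mathbf u^T\mathbf a)^2}{\bigl(\sqrt{\mathbf u^T\Sigma_P\mathbf u}+\sqrt{\mathbf u^T\Sigma_Q\mathbf u}\bigr)^2+(\mathbf u^T\mathbf a)^2}.$$

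**Theorem 2.**

(a) If $nt>x_0^2$, then all $\bar P\in\mathcal M_n[\mathbf m_P,\Sigma_P]$ and $\bar Q\in\mathcal M_n[\mathbf m_Q,\Sigma_Q]$ satisfy
$$d_{\rm TV}(\bar P,\bar Q)\ge2\Phi(\sqrt{nt})-1.\tag{2}$$

(b) If $\Sigma_P=\Sigma_Q$ is positive definite, Gaussian samples have distance $2\Phi(\sqrt{nt/(1-t)})-1$. In this case (2) is asymptotically tight as $n\to\infty$ with $nt>x_0^2$ fixed.

(c) If $d=1$ and $nt\in(0,1]$ is fixed, (2) fails for all large $n$.

*Proof.* Let $x_0<x<\sqrt{nt}$ and $r:=x/\sqrt{n-x^2}$. In some direction $\mathbf u$, the projected moments satisfy $m_Q+r\sigma_Q<m_P-r\sigma_P$. Apply $\hat m$ to the projected sample. By (1), the event $\{\hat m>m_Q+r\sigma_Q\}$ has probability at most $\bar\Phi(x)$ under $\bar Q$ and at least $\Phi(x)$ under $\bar P$. Adjoining the independent variable $K$ does not change the TV distance. Letting $x\uparrow\sqrt{nt}$ proves (a).

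In (b), we have $t/(1-t)=\mathbf a^T\Sigma_P^{-1}\mathbf a/4$, and the claim is the usual formula for Gaussian shifts.

For (c), the extremal pair of [1] is $P=(1-t,t,0)$ and $Q=(1-t,0,t)$, with a two-point version if a variance vanishes. Its $n$-fold products have distance $1-(1-t)^n\to1-e^{-x^2}$, where $x^2=nt$. Moreover,
$$e^{-x^2}>2\bar\Phi(x),\qquad0<x\le1.\tag{3}$$
Indeed, the difference vanishes at $0$ and is positive at $1$. Its derivative $e^{-x^2/2}(\sqrt{2/\pi}-2xe^{-x^2/2})$ changes sign once on $[0,1]$, from positive to negative. ∎

The next bound removes the factor $e(n+1)^2$ from the failure probability in [4, Theorem 11].

**Proposition 1.** For every $n\ge1$ and $r>0$, there is a nonrandomized estimator $\check m$ such that, for every $P$ on $\mathbb R$ with finite variance and each sign,
$$\Pr\bigl(\pm(\check m-m_P)>r\sigma_P\bigr)\le(1+r^2)^{-n/2}.$$

*Proof.* We use an inequality of Ming, Shen and Wang [10]. For independent $E_i\ge0$ with $\mathbb EE_i\le1$,
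$$\Pr\Bigl(\max_{0\le p\le1}\prod_i(1-p+pE_i)\ge y\Bigr)\le1/y.\tag{4}$$
We recall its proof. Let $A_k$ be the average of all products of $k$ distinct $E_i$, and let $A_k^{(i)}$ be the same average with $E_i$ omitted. The product in (4) is a convex combination of the $A_k$, and
$$A_{k+1}-A_k=\frac1n\sum_i(E_i-1)A_k^{(i)}.$$
The indicator $J_k$ of $\{\max_{j\le k}A_j<y\}$ is nonincreasing in each $E_i$, so $\mathbb E[J_k(A_{k+1}-A_k)]\le0$. The sequence stopped on reaching $y$ therefore has mean at most $1$, which gives (4).

Put $\rho:=1+r^2$ and
$$G_L^\pm(\theta):=\max_{0\le p\le1}\prod_i\Bigl[1-p+p\rho\Bigl(1\pm\frac{X_i-\theta}{L}\Bigr)_+^2\Bigr].$$
Let $p=L/(L+R)$, $\alpha=(1+y/L)_+$ and $\beta=(1-y/R)_+$. The Cauchy–Schwarz inequality gives
$$(1-p+p\rho\alpha^2)(p+(1-p)\rho\beta^2)\ge\rho\,(p\alpha+(1-p)\beta)^2\ge\rho.$$
Thus $G_L^+G_R^-\ge\rho^n$ for all $L,R$. Define $\check m:=\sup\{\theta:\inf_LG_L^+(\theta)\ge\rho^{n/2}\}$. It lies between the smallest and largest observations, which settles the case $\sigma_P=0$.

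Otherwise, take $L=\sigma_P\rho/r$. If $\check m>\theta$, then $G_L^+(\theta)\ge\rho^{n/2}$. If $\check m<\theta$, then $G_L^-(\theta)\ge\rho^{n/2}$. At $\theta=m_P\pm r\sigma_P$ we have $\mathbb E(1\pm(X-\theta)/L)^2=1/\rho$, so (4) applies. ∎

## III. Proof of Theorem 1

### A. Proofs of Lemmas

Let $Z,Z_1,\dots,Z_n$ be i.i.d. with
$$n\mathbb EZ=-s,\qquad n\mathbb EZ^2=s,\tag{5}$$
and compute $T$ from the $Z_i$. We write $\chi$ for $\chi(z)$ or $\chi(Z)$, and $\chi_i$ for $\chi(Z_i)$. The positive constants $c,C$, and those implied by $O(\cdot)$, are absolute unless they carry a subscript.

Put $p_0:=10^{-3}$ and $\ell_p:=\psi_{1,(1-p)/p}$. On the compact set
$$\Pi:=([p_0,1-p_0]\times\{1\})\cup(\{p_0\}\times[0,1]),$$
define
$$V_{p,\beta}:=\sum_i\Bigl[\ell_p(\beta Z_i)+\frac{\chi(2p\beta Z_i)^3}{6s}\Bigr]+s\Bigl(p-\frac12\Bigr).$$
The event to be bounded is
$$\mathcal E:=\{V_{p,\beta}+\chi(2p\beta TK)\ge0\text{ for some }(p,\beta)\in\Pi\}.$$

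Let
$$\omega(z):=\min\{z^2,z^4\},\qquad D:=n\mathbb E\omega(Z)\in(0,s],\qquad w:=\frac ns\,\mathbb E\chi^3.$$
Each of $|z-\chi|$, $z^2-\chi^2$ and $\chi^4$ is at most $\omega(z)$. With the Cauchy–Schwarz inequality, this gives
$$|n\mathbb E\chi+s|\le D,\quad|n\mathbb E\chi^2-s|\le D,\quad n\mathbb E\chi^4\le D,\quad n\mathbb E|\chi|^3\le\sqrt{sD},\quad sw^2\le D.\tag{6}$$

The quantity $D$ measures the departure from the Gaussian limit. We show that this departure gains a factor $e^{-cD}$ in an exponential moment. The normal approximation costs only a factor $1+O(Ds^{-1/12})$, once the terms linear in $w$ have cancelled. For large $s$, the gain exceeds the cost however small $D$ is.

**Lemma 1.** Let $z\in\mathbb R$ and $\nu=(p,\beta),\nu'=(p',\beta')\in\Pi$.

(a) $\displaystyle \ell_p(\beta z)=2p\beta\chi+\frac{p(1-2p)}{2(1-p)}\beta^2\chi^2+O(|\chi|^3)$.

(b) $\ell_{p'}(\beta'z)-\ell_p(\beta z)=2(p'\beta'-p\beta)\chi+O(\min\{|\nu'-\nu|z^2,1\})$.

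(c) If $u:=1-2p$ satisfies $|u|\le1/10$, then
$$\frac{\ell_p(z)}{2p}=\ell_{1/2}(z)+\frac{u}{2(1+u)}\chi^2+\frac u3\chi^3+O(u^2|\chi|^3+|u|\chi^4).$$

(d) The function $\gamma(z):=1+z+z^2/2-e^{\ell_{1/2}(z)}$ satisfies $c\omega\le\gamma\le C\omega$, and $\gamma(z)=z^4/8+O(|z|^5)$ near $0$.

*Proof.* On $[-1,(1-p)/p]$ we have $\ell_p=\frac12\log(q_+/q_-)$, where
$$q_+=1+2pz+pz^2\ge1-p,\qquad q_-=1-2pz+\frac{p^2z^2}{1-p}\ge p.$$
Multiplication gives
$$q_+q_-=1+\frac{p^3}{1-p}z^2(z-z_p)^2,\qquad z_p:=\frac{1-2p}p.\tag{7}$$
Outside this interval, $\ell_p$ is constant and $q_+$ increases away from the interval. Hence
$$e^{\ell_p(z)}\le1+2pz+pz^2,\quad\text{with equality only at }0\text{ and }z_p.\tag{8}$$

For $|z|\le p_0$, the functions in (a)–(c) are smooth in all variables. The claims follow there from Taylor's formula and
$$\ell_p(z)=2pz+\frac{p(1-2p)}{2(1-p)}z^2+\Bigl(\frac{8p^3}3-\frac{p^2}{1-p}\Bigr)z^3+O(z^4).$$
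For $|z|\ge p_0$, they follow because $\ell_p(z)$ is bounded and Lipschitz in $(p,z)$.

For $p=1/2$, (7) reads $q_+q_-=1+z^4/4$, which gives the expansion of $\gamma$. Finally, $\gamma$ is positive away from $0$ and asymptotic to $z^2/2$ at infinity. ∎

**Lemma 2.** For each $\nu=(p,\beta)\in\Pi$ other than $(1/2,1)$, there are $\lambda>0$ and $c_\nu>0$, depending only on $\nu$, such that
$$n\mathbb E\bigl(e^{\lambda\ell_p(\beta Z)}-1\bigr)+\lambda s\Bigl(p-\frac12\Bigr)\le-\Bigl(\frac12+c_\nu\Bigr)s.\tag{9}$$

*Proof.* Suppose first that $\beta=1$ and $p\ne1/2$. The function
$$\kappa(\lambda,z):=\frac{e^{\lambda\ell_p(z)}-1-2p\lambda z}{z^2}$$
and its $\lambda$-derivative extend continuously to $z\in[-\infty,\infty]$. By (7) and (8), $\kappa(1,\cdot)$ has maximum $p$, attained only at $z_p$.

By (5), the left side of (9) is at most $sJ(\lambda)$, where
$$J(\lambda):=\max_z\kappa(\lambda,z)-\lambda(p+1/2),\qquad J(1)=-1/2.$$
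Since the maximizer is unique, $J$ is differentiable at $1$, with $J'(1)=\partial_\lambda\kappa(1,z_p)-p-1/2$. Put $q:=(1-p)/p$, so that $z_p=q-1$ and $e^{\ell_p(z_p)}=q$. Then
$$J'(1)=\frac{q\,(\log q-\sinh(\log q))}{(q-1)^2}\ne0.$$
Thus $J(\lambda)<-1/2$ for some $\lambda$ near $1$.

Suppose next that $p=p_0$, and take $\lambda=3/2$. For $v=2py+py^2\ge-p$, we have
$$(1+v)^{3/2}\le1+\tfrac32v+\min\{v^2,|v|^{3/2}\}.$$
The last term is at most $9p^2y^2$ when $|y|\le1$. It is at most $\sqrt{27p}\,y^2<0.17y^2$ when $1\le y\le1/p$. Both $v$ and $y^2$ increase away from the interval $[-1,(1-p)/p]$. Therefore (8) yields
$$e^{3\ell_p(y)/2}\le1+3py+y^2/5\qquad\text{for all }y.$$
The left side of (9) is then at most $(1/5+3p_0/2-3/4)s<-0.54s$. ∎

**Lemma 3.** Let $\epsilon>0$. If $D\ge\epsilon s$ and $s$ is sufficiently large in terms of $\epsilon$, then $\Pr(\mathcal E)\le\bar\Phi(x)$.

*Proof.* By Lemma 1(d), (9) now also holds at $\nu=(1/2,1)$, with $\lambda=1$ and $c_\nu=c\epsilon$.

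Fix $\nu\in\Pi$ and $\zeta\in(0,1)$. For $s\ge1/\zeta$ and $|\nu'-\nu|\le\zeta$, Lemma 1(b) gives
$$V_{\nu'}\le\max_\pm\sum_i\bigl[\ell_p(\beta Z_i)\pm C\zeta\chi_i+C\min\{\zeta Z_i^2,1\}\bigr]+s\Bigl(p-\frac12+\zeta\Bigr).$$
The exponential of $\lambda$ times a summand equals $e^{\lambda\ell_p(\beta Z_i)}\pm C\lambda\zeta\chi_i+O_\lambda(\zeta Z_i^2)$. By (5), (6), (9) and Markov's inequality,
$$\Pr\Bigl(\max_{|\nu'-\nu|\le\zeta}V_{\nu'}\ge-1\Bigr)\le2e^\lambda e^{-(1/2+c_\nu-C_\lambda\zeta)s}.$$
Choose $\zeta$ so that $C_\lambda\zeta\le c_\nu/2$. Finitely many such neighborhoods cover $\Pi$. Hence $\Pr(\mathcal E)\le C_\epsilon e^{-(1/2+c_\epsilon)s}$, which is below $\bar\Phi(\sqrt s)$ for large $s$. ∎

In Lemmas 4–7 we assume $D<\epsilon s$. The parameters are chosen in the following order. First $\eta$ is a small absolute constant. Then $\epsilon\le\eta^{11}$ is small in terms of $\eta$. Finally $s$ is large in terms of both. No implied constant depends on these choices.

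From (6) and $(\mathbb E\chi^2)^2\le\mathbb E\chi^4$, we have
$$|w|\le\sqrt\epsilon,\qquad s^2/n\le4D.\tag{10}$$
Define
$$g:=\Bigl(1-\frac w3\Bigr)\Bigl[\ell_{1/2}+\frac{\chi^3}{6s}+\frac{5w}{12}\Bigl(\frac{\chi^2}2+\frac{\chi^3}3\Bigr)+\eta\chi^4\Bigr],$$
$$W:=\sum_ig(Z_i)-\frac5{24}sw-\frac5{48}sw^2+\eta D.$$
The function $g$ is bounded and Lipschitz, with absolute constants. Let $\tilde\Pr$ be the probability with density $e^W/\mathbb Ee^W$, and let $\tilde{\mathbb E}$ be its expectation. Under $\tilde\Pr$, the $Z_i$ remain i.i.d., and $K$ keeps its law and its independence.

**Lemma 4.** We have
$$\mathbb Ee^W\le\exp\Bigl(-\frac s2+\frac w6-cD\Bigr).\tag{11}$$
Under $\tilde\Pr$, the first three cumulants of $W$ are
$$k_1=\frac w6+O(D),\qquad k_2=s+\frac{sw}3+O(D),\qquad k_3=sw+O(D),\tag{12}$$
and
$$n\tilde{\mathbb E}g^4=O(D),\qquad n\tilde{\mathbb E}\chi^2=s+sw+O(D),\qquad n\tilde{\mathbb E}\chi^3=sw+O(D).\tag{13}$$

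The proof is given in Appendix A. In particular, $s/2\le k_2\le2s$.

Split the sample into three consecutive blocks, each of size at least $\lfloor n/3\rfloor$. Only the first block enters $T$. Put
$$B:=\sum_i\Bigl(\frac{\chi_i^2}2+\frac{\chi_i^3}3\Bigr)-\frac s2.$$
Write $B-\tilde{\mathbb E}B=B_1+B_2+B_3$, where $B_l$ is the centered sum over block $l$. Let
$$Y_l:=40\min\{B_l^2/s,|B_l|\},\qquad\tau:=\Bigl(1-\frac w3\Bigr)T,\qquad N:=\begin{cases}\tau K,&|\tau K|\le1/3,\\3,&\text{otherwise}.\end{cases}$$

**Lemma 5.** For $\mathcal A:=\{W+N+\max_lY_l\ge0\}$, we have $\Pr(\mathcal E)\le\Pr(\mathcal A)+De^{-s}$.

*Proof.* Let $\mathcal G$ be the event that $|\sum\chi_i^2-s|\le\eta^5s$ and $\sum|\chi_i|^3\le\eta^5s$. Both sums have summands in $[0,1]$ and variance at most $D$. By (6), failure of $\mathcal G$ requires one of them to deviate from its mean by at least $y:=\eta^5s/2$. Bennett's inequality gives
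$$\Pr(\mathcal G^c)\le4\Bigl(\frac{eD}y\Bigr)^y\le\frac{4eD}y\Bigl(\frac{2e\epsilon}{\eta^5}\Bigr)^{y/2}\le De^{-s}.$$
It remains to prove $\mathcal E\cap\mathcal G\subset\mathcal A$.

On $\mathcal G$, Lemma 1(a) gives
$$V_{p,\beta}\le2p\beta\sum_i\chi_i-\frac{(1-2p)^2}2s+O(\eta^5s),\qquad V_{1/2,1}=\sum_i\chi_i+O(\eta^5s).$$
If $|1-2p|\ge\eta^2$ and $V_{p,\beta}\ge-1$, then $\sum\chi_i\ge\eta^4s/8$, and so $V_{1/2,1}\ge1$. Thus, on $\mathcal E\cap\mathcal G$, the inequality defining $\mathcal E$ holds for $\beta=1$ and some $u=1-2p$ with $|u|\le\eta^2$.

For this $u$, we have
$$\frac{\chi(2pz)^3}{2p}=\chi^3+O(|u||\chi|^3)=\chi^3+O(u^2\chi^2+\chi^4)$$
and
$$\frac{su}{2(1+u)}+\frac{s(p-1/2)}{2p}=-\frac{su^2}{1-u^2}.$$
Combining these with Lemma 1(c), we obtain on $\mathcal G$
$$\frac{V_{p,1}}{2p}\le\sum_i\Bigl[\ell_{1/2}(Z_i)+\frac{\chi_i^3}{6s}+\eta\chi_i^4\Bigr]+uB-(1-C\eta^2)su^2.\tag{14}$$
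Expand the last two terms about $u_0:=5w/12$. Since $su_0^2\le D$, they are at most
$$u_0B-su_0^2+(u-u_0)(B-2su_0)-\frac s2(u-u_0)^2+O(\eta^2D).$$
Maximizing over $u$ bounds this by
$$u_0B-su_0^2+\frac{(B-2su_0)^2}{2s}+O(\eta^2D).$$

By (13), $\tilde{\mathbb E}B=2su_0+O(D)$, and $|B_l|\le4s$ on $\mathcal G$. Hence
$$\frac{(B-2su_0)^2}{2s}\le\frac9s\max_lB_l^2+O(D^2/s)\le\frac9{10}\max_lY_l+O(\eta^2D).$$
Multiplying (14) by $1-w/3\le10/9$, we get
$$\frac{1-w/3}{2p}V_{p,1}\le W+\max_lY_l,$$
where the term $\eta D$ in $W$ absorbs the errors. The same multiple of $\chi(2pTK)$ is at most $N$. Therefore $\mathcal A$ occurs. ∎

**Lemma 6.** Let $\varphi(\xi):=\tilde{\mathbb E}e^{i\xi g(Z)}$. There is $h>0$, with $h^2=O(D/s)$, such that
$$|\varphi(\xi)|\le e^{-cs\xi^2/n}\quad\text{for }|\xi|\le1/h,\tag{15}$$
$$\tilde\Pr(\tau<h)+\tilde{\mathbb E}\min\{\tau^2,1\}=O(Ds^{-7/12}).\tag{16}$$
Moreover,
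$$\tilde{\mathbb E}(e^{Y_l}-1)=O(D/s),\qquad l=1,2,3.\tag{17}$$

The proof is given in Appendix B. The next lemma uses the classical methods of tilting, smoothing and Edgeworth expansion (see [11, Chapter XVI]). Here the smoothing is part of the estimator, so it leaves no error of order $\sqrt D$.

**Lemma 7.** We have
$$\tilde{\mathbb E}[e^{-W}1_{\mathcal A}]\le\Bigl(1-\frac w6\Bigr)e^{s/2}\bar\Phi(x)+O(Ds^{-7/12}).$$

*Proof.* Put
$$I:=\frac1{2\pi}\int_{-1/h}^{1/h}\frac{\tilde{\mathbb E}e^{i\xi W}}{1+i\xi}\,d\xi.$$
We first show that, for each $Y\in\{0,Y_1,Y_2,Y_3\}$,
$$\tilde{\mathbb E}[e^{-W}1_{\{W+N+Y\ge0\}}]=I+O(Ds^{-7/12}).\tag{18}$$

Some block enters neither $\tau$ nor $Y$. Write $W=W'+W''$, where $W''$ is the sum of $g(Z_i)$ over that block. Let
$$f(y):=e^{-y}1_{\{y\ge0\}},\qquad f_*(y):=\frac1{2\pi}\int_{-1/h}^{1/h}\frac{e^{i\xi y}\,\tilde{\mathbb E}e^{i\xi W''}}{1+i\xi}\,d\xi.$$
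By (15), $f_*$ and $f_*'$ are bounded by $C$. For fixed $y$ and $\tau$, we claim that
$$\tilde{\mathbb E}_{K,W''}[e^Nf(y+W''+N)]=f_*(y)+O\bigl(\min\{\tau^2,1\}+1_{\{\tau<h\}}\bigr).\tag{19}$$

This is immediate unless $h\le\tau\le1$. In that range, replacing the integrand by $(1+\tau K)f(y+W''+\tau K)$ changes it by $O(\tau^2K^2)$. The continuous integrable function $y\mapsto\mathbb E[(1+\tau K)f(y+\tau K)]$ has Fourier transform
$$\frac{\mathbb E[(1+\tau K)e^{i\xi\tau K}]}{1+i\xi}.$$
The numerator equals $1+O(\tau^2(|\xi|+\xi^2))$. It vanishes for $|\xi|>1/\tau$, and hence for $|\xi|>1/h$. Fourier inversion and (15) now prove (19).

The random variable in (18) equals $e^Ye^Nf(W'+Y+W''+N)$. Also,
$$e^Yf_*(W'+Y)=f_*(W')+O(e^Y-1),\qquad\tilde{\mathbb E}f_*(W')=I.$$
For $0\le U\le1$ we have $e^YU\le U+e^Y-1$. Thus (16), (17) and (19) give (18). Since
$$1_{\mathcal A}\le\sum_{l=1}^31_{\{W+N+Y_l\ge0\}}-2\cdot1_{\{W+N\ge0\}},$$
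it follows that $\tilde{\mathbb E}[e^{-W}1_{\mathcal A}]\le I+O(Ds^{-7/12})$.

We next bound $I$. Terms bounded by $CD\xi^2e^{-cs\xi^2}$, or by $CsD|\xi|^je^{-cs\xi^2}$ for a fixed $j\ge3$, have integral $O(D/s)$. We call such terms negligible. By (12), each of $k_1$, $k_2-s$ and $k_3$ is $O(\sqrt{sD})$.

Let $\varphi_0$ be the characteristic function of $g(Z)-\tilde{\mathbb E}g$ under $\tilde\Pr$, and let $\varphi_1:=e^{-k_2\xi^2/(2n)}$. By (10) and (13),
$$\varphi_0-\varphi_1=-\frac{ik_3\xi^3}{6n}+O(D\xi^4/n).$$
We combine this with (15) and the inequality
$$|\varphi_0^n-\varphi_1^n-n\varphi_1^{n-1}(\varphi_0-\varphi_1)|\le n^2|\varphi_0-\varphi_1|^2\max\{|\varphi_0|,\varphi_1\}^{n-2}.$$
Up to negligible terms, we obtain for $|\xi|\le1/h$
$$\tilde{\mathbb E}e^{i\xi W}=e^{ik_1\xi-k_2\xi^2/2}(1-ik_3\xi^3/6).$$
The integral of the right side divided by $1+i\xi$ may be extended to $\mathbb R$ at cost $O(h^2)$, because $h^2\xi^2\ge1$ on the added range.

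The real part of $e^{ik_1\xi}(1-ik_3\xi^3/6)(1-i\xi)$ is
$$(1-k_3\xi^4/6)\cos k_1\xi+(\xi+k_3\xi^3/6)\sin k_1\xi.$$
This is at most $1+k_1\xi^2-k_3\xi^4/6+CsD(|\xi|^3+|\xi|^5)$. Expanding $e^{-k_2\xi^2/2}$ about $k_2=s$ and discarding negligible terms gives
$$I\le\frac1{2\pi}\int_{\mathbb R}\frac{1+\bigl(k_1-\frac{k_2-s}2\bigr)\xi^2-\frac{k_3}6\xi^4}{1+\xi^2}\,e^{-s\xi^2/2}\,d\xi+O(D/s).$$
By (12), the numerator equals
$$1-\frac w6+\frac w6(1+\xi^2)(1-s\xi^2)+O(D(\xi^2+\xi^4)).$$
The lemma follows from the identities
$$\int_{\mathbb R}(1-s\xi^2)e^{-s\xi^2/2}d\xi=0,\qquad\frac1{2\pi}\int_{\mathbb R}\frac{e^{-s\xi^2/2}}{1+\xi^2}d\xi=e^{s/2}\bar\Phi(x).\qquad∎$$

### B. Proof of Theorem 1

We first show that $\Pr(\mathcal E)\le\bar\Phi(x)$ whenever $s$ exceeds an absolute constant. Fix $\eta$ and $\epsilon$ as above. Lemma 3 covers $D\ge\epsilon s$.

If $D<\epsilon s$, we use $\Pr(\mathcal A)=\mathbb Ee^W\,\tilde{\mathbb E}[e^{-W}1_{\mathcal A}]$. We have $e^{w/6}(1-w/6)\le1$ and $e^{s/2}\bar\Phi(x)\ge cs^{-1/2}$. For large $s$, Lemmas 4, 5 and 7 therefore give
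$$\frac{\Pr(\mathcal E)}{\bar\Phi(x)}\le e^{-cD}(1+CDs^{-1/12})+De^{-s/3}\le e^{-cD/2}+De^{-s/3}.$$
The right side is convex in $D$. It equals $1$ at $D=0$ and is below $1$ at $D=s$. It is therefore at most $1$ on $[0,s]$.

We next check that $\hat m$ is well defined. The function $F$ is nonincreasing. The supremum over $R$ is the larger of $\max_{1/999\le v\le999}H_{L,vL}$ and $\sup_{L'\ge L}H_{L',999L'}$, so it is continuous in $L$. All extrema can thus be taken over rational numbers, and $\hat m$ is measurable.

If $\theta<\min_iX_i$, the choice $R=L/2$ gives $F(\theta)\ge s/6-1>0$. If $\theta>\max_iX_i$, take $L=\theta-\max_iX_i$. Then $H_{L,R}\le1-s/6$ for $R\ge2L$, and $H_{L,R}\le1+s/2-\frac n2\log\frac{11}4$ for $R<2L$. Both bounds are negative for large $s$. Hence $\min_iX_i\le\hat m\le\max_iX_i$, which proves (1) when $\sigma_P=0$.

Now let $\sigma_P>0$, and put
$$r:=\frac x{\sqrt{n-s}},\qquad\theta:=m_P+r\sigma_P,\qquad L_0:=\frac{\sigma_P(1+r^2)}r,\qquad Z_i:=\frac{X_i-\theta}{L_0}.$$
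These variables satisfy (5). By scaling, each $H_{L_0,R}(\theta)$ equals $V_{p,\beta}+\chi(2p\beta TK)$ for some $(p,\beta)\in\Pi$, with $T$ computed from the $Z_i$. The values $\beta<1$ arise when $R>999L_0$. Consequently,
$$\Pr(\hat m>\theta)\le\Pr\Bigl(\sup_RH_{L_0,R}(\theta)\ge0\Bigr)\le\Pr(\mathcal E)\le\bar\Phi(x).$$

If $\hat m<\theta':=m_P-r\sigma_P$, then $\inf_LH_{L,L_0}(\theta')\le F(\theta')\le0$. Replacing $(X_i,K,\theta')$ by their negatives and exchanging $L$ with $R$ changes the sign of $H$. The same bound therefore applies to the lower tail. This proves (a).

The upper bound in (b) follows from (a). For the lower bound, let $P$ be normal with variance $1$, and give its mean a centered normal prior of variance $v$. The posterior is normal with variance $(n+1/v)^{-1}$. Every estimator therefore has average failure probability at least $2\bar\Phi(r\sqrt{n+1/v})$ at radius $r$. Letting $v\to\infty$ gives $r_n(\delta)\ge x/\sqrt n$.

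For (c), we use the standard rare-atom construction (compare [12]). Let $r'>r$, and let $P$ have mass $(1+r'^2)^{-1}$ at $0$ and its remaining mass at $M>0$. Then $m_P=r'\sigma_P$, so $m_P-r\sigma_P\to\infty$ as $M\to\infty$. On the all-zero sample, the law of an estimator does not depend on $M$. Its worst-case failure probability at radius $r$ is thus at least $(1+r'^2)^{-n}$. Hence
$$r_n(\delta)^2\ge\delta^{-1/n}-1\ge\frac{\log(1/\delta)}n,$$
and (3) completes the proof. ∎

## Appendix A: Proof of Lemma 4

Put $\varrho:=\chi^4+w^2\chi^2$ and $\Gamma:=n\mathbb E\gamma(Z)$. Then $n\mathbb E\varrho\le2D$, $|w||\chi|^3\le\varrho$ and $cD\le\Gamma\le CD$. Recall that $|w|\le\eta$ and $1/s\le\eta$.

Since $\ell_{1/2}=\chi-\chi^3/6+O(\chi^4)$,
$$g-\ell_{1/2}=\frac{\chi^3}{6s}+w\Bigl(-\frac\chi3+\frac{5\chi^2}{24}+\frac{7\chi^3}{36}\Bigr)-\frac{5w^2\chi^2}{72}+O(\eta\varrho).\tag{20}$$
The square of this expression is $w^2\chi^2/9+O(\eta\varrho)$, and its cube is $O(\eta\varrho)$. Using $e^{\ell_{1/2}}=1+\chi+\chi^2/2+O(\chi^4)$, we find
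$$e^g-e^{\ell_{1/2}}=\frac{\chi^3}{6s}+w\Bigl(-\frac\chi3-\frac{\chi^2}8+\frac{17\chi^3}{72}\Bigr)-\frac{w^2\chi^2}{72}+O(\eta\varrho).$$
By (5) and (6),
$$n\mathbb E(e^g-1)=-\frac s2-\Gamma+\frac w6+\frac5{24}sw+\frac29sw^2+O(\eta D).\tag{21}$$
It follows that
$$\log\mathbb Ee^W\le-\frac s2+\frac w6-\Gamma+\frac{17}{144}sw^2+O(\eta D).\tag{22}$$

For $|z|\le\eta$, Lemma 1(d) gives $z^4\le(8+O(\eta))\gamma(z)$. Splitting $n\mathbb E\chi^3$ at $|Z|=\eta$ and using the Cauchy–Schwarz inequality yields
$$s|w|\le\sqrt{(8+O(\eta))s\Gamma}+D/\eta.$$
Since $D/\eta\le\eta\sqrt{sD}$, we have $sw^2\le8\Gamma+O(\eta D)$. The right side of (22) is therefore at most $-s/2+w/6-\Gamma/18+O(\eta D)$. This proves (11) for small $\eta$.

From (6) and (20),
$$n\mathbb Eg=-s+\frac38sw+\frac w6+O(D),\qquad n\mathbb Eg^2=s-\frac23sw+O(D),$$
$$n\mathbb Eg^3=sw+O(D),\qquad n\mathbb Eg^4=O(D).$$
By (10) and (21), $\mathbb Ee^g=1+O(D/s)$. Expanding $e^g$ gives
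$$n\tilde{\mathbb E}g=\frac5{24}sw+\frac w6+O(D),\qquad n\tilde{\mathbb E}g^2=s+\frac{sw}3+O(D),\qquad n\tilde{\mathbb E}g^3=sw+O(D).$$
Centering changes the last two quantities by $O(s^2/n)=O(D)$, which proves (12). Finally, (13) follows from $e^g=1+\chi+O(\chi^2+|w\chi|)$. ∎

## Appendix B: Proof of Lemma 6

All probabilities here refer to $\tilde\Pr$. For $j\le n/6$, let
$$\Delta_j:=|Z_{2j}-Z_{2j-1}|,\qquad U_j:=|g(Z_{2j})-g(Z_{2j-1})|\le C\Delta_j.$$
We have $\tilde{\mathbb E}U_1^2=2k_2/n$ and $\tilde{\mathbb E}U_1^4=O(D/n)$. Choose $h>0$ to be a median of $U_1$ under the law weighted by $U_1^2$. Then
$$\tilde{\mathbb E}[U_1^21_{\{U_1\le h\}}]\ge k_2/n,\qquad\tilde{\mathbb E}[U_1^21_{\{U_1\ge h\}}]\ge k_2/n.$$
The second inequality gives $h^2=O(D/s)$. For $|\xi|\le1/h$, the first gives
$$1-|\varphi(\xi)|^2=\tilde{\mathbb E}(1-\cos\xi U_1)\ge\frac{k_2\xi^2}{3n},$$
which proves (15).

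For (16), write $S_k:=\sum_j\Delta_j^k=S_k'+S_k''$, separating the terms with $\Delta_j\le1$ from those with $\Delta_j>1$. The density $e^g/\mathbb Ee^g$ is bounded, so $n\tilde{\mathbb E}\Delta_1^2=O(s)$ and $n\tilde{\mathbb E}\omega(\Delta_1)=O(D)$. Consequently,
$$\tilde{\mathbb E}S_2'=O(s),\quad\widetilde{\rm Var}\,S_2'=O(D),\quad\tilde{\mathbb E}S_2''=O(D),\quad\tilde{\mathbb E}(S_3')^2=O(sD).$$
Also, $\sum_jU_j^21_{\{U_j\ge h\}}$ has mean at least $cs$ and variance $O(D)$. By the Markov and Chebyshev inequalities, outside an event of probability $O(D/s)$ we have
$$cs\le S_2\le Cs,\qquad S_3\ge chs.$$

On this event, $\tau\ge cs^{1/8}h\ge h$ and $\tau\le Cs^{-7/8}S_3$. Since $\min\{y^2,1\}\le y^{2/3}$ and $(S_3'')^{2/3}\le S_2''$, we obtain there
$$\min\{\tau^2,1\}\le Cs^{-7/4}(S_3')^2+Cs^{-7/12}S_2''.$$
Taking expectations proves (16).

Finally, $B_l$ is a sum of independent centered variables bounded by $1$, with total variance $O(D)$. Hence $\tilde{\mathbb E}e^{\zeta B_l}\le e^{CD\zeta^2}$ for $|\zeta|\le160$. Moreover,
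$$e^{Y_l}-1\le\frac{40}sB_l^2e^{Y_l}.\tag{23}$$
If $D\le1$, we bound the right side by $Cs^{-1}(\cosh(41B_l)-1)$, which has mean $O(D/s)$.

If $D>1$, we apply the exponential Markov inequality with $\zeta=160\min\{y/s,1\}$. Since $D<\epsilon s$, this gives
$$\tilde\Pr(|B_l|\ge y)\le2\exp(-120\min\{y^2/s,y\}).$$
Thus $\tilde\Pr(Y_l\ge y)\le2e^{-3y}$ and $\tilde{\mathbb E}e^{2Y_l}\le C$. In this case $\tilde{\mathbb E}B_l^4=O(D^2)$, so the Cauchy–Schwarz inequality applied to (23) proves (17). ∎
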